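\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\vv}{\operatorname{v}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
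\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title[Critical noise for the {\bf SLQ} problem]{The critical noise intensity for linear-quadratic control of the stochastic wave equation with finitely many actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the infinite-horizon linear-quadratic problem for the Dirichlet wave equation on a bounded domain $D$ with multiplicative noise $\gamma X\dd W$. Here $\gamma\ne0$ is a constant, $W$ is a scalar Wiener process, and the control acts through finitely many actuators. For a simple spectrum and one actuator coupled to every mode, we determine the critical intensity $\gamma_c$ exactly. If $|\gamma|<\gamma_c$, all data with finitely many modes have finite cost. If $|\gamma|>\gamma_c$, every nonzero datum has infinite cost. The threshold is $\gamma_c^2=2/(3\pi\DD)$, where $\DD$ is a Beurling--Malliavin density of the eigenfrequencies. For smooth domains and boxes, $\gamma_c=\infty$ in dimensions one and two, and $\gamma_c=0$ from dimension four on. In dimension three $\gamma_c^2\le4\pi/|D|$. Equality holds for almost every box, although $\gamma_c=0$ for a residual set of boxes. With $m$ actuators of freely chosen shapes and multiplicities at most $m$, the threshold for controlling all modes and static deflections is $\sqrt m\,\gamma_c$. The behavior at the threshold itself is left open.
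\end{abstract}
\maketitle

\section{Introduction}

Let $D\subset\R^d$, $d\ge1$, be a bounded smooth domain or a rectangular box. Let $A=-\Delta$ with Dirichlet conditions, with eigenvalues $z_j=\lambda_j^2$, $0<\lambda_1\le\lambda_2\le\cdots$, and orthonormal eigenfunctions $e_j$. Fix \emph{actuators} $b_1,\dots,b_m\in L^2(D)$ and put $Bu=\sum_iu_ib_i$. Let $W$ be a real Wiener process with augmented natural filtration $\mathbb F$. We ask whether some $\R^m$-valued, $\mathbb F$-adapted control $u$ gives a finite value to the cost functional $(\alpha>0)$
\begin{equation}\label{cost}
\mathcal J(X,u)=\frac12\,\E\bigg[\int_0^\infty\big(\|X(t)\|_{L^2(D)}^2+\alpha|u(t)|^2\big)\dd t\bigg]
\end{equation}
subject to the stochastic wave equation
\begin{equation}\label{state}
\begin{cases}
\dd X_t=(\Delta X+Bu)\dd t+\gamma X\dd W&\text{in }D\times(0,\infty),\\
X=0&\text{on }\partial D\times(0,\infty),\\
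(X(0),X_t(0))=\bx=(x_0,v_0)\in H_0^1(D)\times L^2(D).
\end{cases}
\end{equation}
Unless stated otherwise, $\gamma$ is a nonzero real constant. We call \eqref{cost}--\eqref{state} the ${\bf SLQ}_\infty$ problem and write $V(\bx)\in[0,\infty]$ for the infimum of $\mathcal J$.

This is the regulator version of the problem discretized by Chaudhary \cite{Ch}. There the horizon is fixed, and the control may have any spatial profile. Vibration control, one of the applications named in \cite{Ch}, calls for long times and few actuators, and then the noise matters much more. Without control, the second moment of the $j$-th mode grows at the rate $\rho>0$ given by $\rho^3+4\lambda_j^2\rho=2\gamma^2$. Thus \emph{every} mode is unstable in mean square, and $m$ scalar inputs have to act on all of them at once. We determine how much noise they can tolerate.

\subsection{Previous works}
In finite dimensions, strong multiplicative noise can make a quadratic cost infinite for every control; see Wonham \cite{Wo}, Willems and Willems \cite{WW}, and the uncertainty threshold principle of Athans, Ku and Gershwin \cite{AKG}. The infinite-horizon theory in Hilbert spaces, for example in Ichikawa \cite{Ic}, takes stabilizability as a hypothesis. For stochastic parabolic equations, finite-dimensional stabilizing feedbacks were recently constructed in \cite{AHR,HLP}. In that setting the high modes are already stable.

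For deterministic waves, control by finitely many inputs is classically studied through nonharmonic Fourier series; see Russell \cite{Ru}. Han and Zuazua \cite{HZ} treat infinite-horizon problems without the geometric control condition. L\"u and Zhang \cite{LZ} showed that the stochastic wave equation is not exactly controllable, even when controls act everywhere in both the drift and the diffusion. We know of no earlier work that determines when \eqref{cost}--\eqref{state} has finite cost.

The function theory we need goes back to Beurling and Malliavin \cite{BM1,BM2}. Makarov and Poltoratski \cite{MP} extended it to phases of polynomial growth, and the density below corresponds to cubic phases. Proposition~\ref{entire} and the last two steps of the proof of Theorem~\ref{nec} are versions of the two halves of their theorem. We prove them in the form needed here and claim no novelty for them.

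\subsection{Our contributions in this paper}
For a bounded interval $I\subset(0,\infty)$ put
\[
N(I)=\#\{j:\lambda_j\in I\},\qquad \vv(I)=\int_I3\lambda^2\dd\lambda .
\]
\begin{definition}\label{density}
An interval $I$ is \emph{$a$-dense} if $N(I)\ge a\vv(I)$. Let $\Sigma(a)$ be the supremum of $\sum_k|I_k|^2$ over finite families of disjoint $a$-dense intervals. Set
\[
\DD=\inf\{a>0:\Sigma(a)<\infty\}\in[0,\infty],\qquad \gamma_c^2=\frac{2}{3\pi\DD}\in[0,\infty].
\]
\end{definition}

\begin{assumption}\label{H}
No eigenfunction of $A$ is orthogonal to all of $b_1,\dots,b_m$.
\end{assumption}

For $m=1$ this says that the spectrum is simple and $\langle b_1,e_j\rangle\ne0$ for all $j$. If the spectrum is simple, unique continuation and Baire's theorem provide such a $b_1$ supported in any prescribed ball in $D$.

\begin{thm}[One actuator]\label{main1}
Let $m=1$ and let Assumption~\ref{H} hold.
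\begin{itemize}
\item[(i)] If $|\gamma|<\gamma_c$, then $V(x_0,v_0)<\infty$ whenever $x_0$ and $v_0$ are finite linear combinations of eigenfunctions.
\item[(ii)] If $|\gamma|>\gamma_c$, then $V(\bx)=\infty$ for every $\bx\neq0$.
\end{itemize}
\end{thm}

The threshold depends neither on $\alpha$ nor on the size, position or shape of the actuator. For several actuators, call $(b_1,\dots,b_m)$ \emph{adequate} if $V(x_0,v_0)<\infty$ whenever $x_0$ and $v_0$ are finite linear combinations of the eigenfunctions and the static deflections $A^{-1}b_i$.

\begin{thm}[Number of actuators]\label{main2}
If all eigenvalues have multiplicity at most $m$ and $\gamma^2<m\gamma_c^2$, then there is an adequate family of $m$ actuators in $L^2(D)$. Conversely, if such a family exists, then all multiplicities are at most $m$ and $\gamma^2\le m\gamma_c^2$.
\end{thm}

\begin{thm}[Value of the threshold]\label{main3}\
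\begin{itemize}
\item[(i)] If $d\le2$, then $\gamma_c=\infty$. If $d\ge4$, then $\gamma_c=0$.
\item[(ii)] If $d=3$, then $\gamma_c^2\le4\pi/|D|$.
\item[(iii)] For Lebesgue-almost every triple of side lengths, the three-dimensional box has simple spectrum and $\gamma_c^2=4\pi/|D|$.
\item[(iv)] For a residual set of triples of side lengths, the box has simple spectrum and $\gamma_c=0$.
\end{itemize}
\end{thm}

So one small actuator suffices for a membrane with simple spectrum, at any noise level. A three-dimensional body needs at least $\gamma^2|D|/(4\pi)$ actuators. The proofs have four ingredients.

\begin{itemize}
\item[(1)] \textbf{A deterministic description of finite cost.} The artificial iterates of \cite{Ch} rest on the fact that conditional means of the state solve the noise-free equation. For $\gamma=0$ nothing more is needed. Lemma~\ref{means} identifies the extra constraint for $\gamma\ne0$: the mean displacement must itself be a velocity of finite cost.
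\item[(2)] \textbf{A solvable model.} For a string on the half-line with linear potential, one multiplier identity gives finite cost up to the threshold. A transform built from Airy functions carries its trajectories to solutions of \eqref{state}; see Section~\ref{below}.
\item[(3)] \textbf{A commutator identity.} The second moments of finite-cost trajectories define operators with $[Q,R]=\gamma^2$, as quadratic forms, on a subspace of codimension at most $m$. This limits the density of the spectrum of $Q$, and then that of $A$; see Section~\ref{above}.
\item[(4)] \textbf{Clustering of eigenvalues.} In dimension three, Weyl's law gives only a lower bound for $\DD$. The value depends on the spectrum at small scales; see Section~\ref{values}.
\end{itemize}

\section{Preliminary results}

\subsection{Notations}
In Sections 2--4 and in the Appendix, $A$ may be any positive definite self-adjoint operator with compact resolvent on a real separable Hilbert space $H$, possibly of finite dimension. The data then lie in $D(A^{1/2})\times H$. For a Hilbert space $\mathbb K$ we write $\LL(\mathbb K)=L^2_{\mathbb F}(\Omega\times\R_+;\mathbb K)$. A hat denotes the Laplace transform in time. The center of an interval $I$ is $x_I$, and $\kappa I$ is the concentric interval of length $\kappa|I|$.

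With $S(t)=A^{-1/2}\sin(tA^{1/2})$, equation \eqref{state} means
\begin{equation}\label{mild}
X(t)=S'(t)x_0+S(t)v_0+\int_0^tS(t-s)Bu(s)\dd s+\gamma\int_0^tS(t-s)X(s)\dd W(s).
\end{equation}
It has a unique solution for each $u\in\LL(\R^m)$. A solution $(X,u)\in\LL(H)\times\LL(\R^m)$ is called a \emph{finite-cost pair}.

\subsection{Preliminary results for the density}
\begin{lem}\label{reduce}
Let $a,C>0$ and $x_*\ge2$. Suppose that $\sum_k|I_k|^2$ is bounded over finite families of disjoint $a$-dense intervals $I\subset[x_*,\infty)$ with $|I|\ge Cx_I^{-2}\log x_I$. Then $\DD\le a$.
\end{lem}
\begin{proof}
Disjoint intervals in $[x_*,\infty)$ that violate the length condition contribute at most $C'\int_2^\infty x^{-2}\log x\dd x$. So this condition can be dropped. Let $a'>a$ and take a disjoint family of $a'$-dense intervals. Those contained in $(0,x_*)$ contribute at most $x_*^2$. At most one contains $x_*$. If it is long enough, its part beyond $x_*$ is $a$-dense, so its length is bounded too. Hence $\Sigma(a')<\infty$.
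\end{proof}

We also use the function
\begin{equation}\label{queue}
q(x)=\max_{0<\mu\le x}\big\{N([\mu,x])-a(x^3-\mu^3)\big\}\ge0,\qquad\text{which satisfies}\qquad \dd q=\dd N-3ax^2\mathbf 1_{\{q>0\}}\dd x .
\end{equation}
We call the components of $\{q>0\}$ \emph{clusters}. They cover the eigenfrequencies, and each begins at an eigenfrequency $\mu$. On that cluster $q(x)=N([\mu,x])-a(x^3-\mu^3)$, so $[\mu,x]$ is $a$-dense. If $\Sigma(a)<\infty$, the clusters are therefore bounded, $q$ tends to $0$ at their right endpoints, and
\begin{equation}\label{clusters}
N(I)=a\vv(I)\quad\text{for each cluster }I,\qquad\sum_{I\text{ cluster}}|I|^2<\infty .
\end{equation}

\subsection{Preliminary results for the ${\bf SLQ}_\infty$ problem}
Let $\mathcal S$ be the set of triples $(v,X,u)\in H\times\LL(H)\times\LL(\R^m)$ that solve \eqref{mild} with datum $(0,v)$. It is a closed subspace. Its projection on the first factor is
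\[
\V=\{v\in H:V(0,v)<\infty\}.
\]
With the quotient norm, $\V$ is a Hilbert space continuously embedded in $H$, and the projection $\mathcal S\to\V$ has a bounded linear right inverse.

\begin{lem}[Means of finite-cost pairs]\label{means}
A deterministic pair $(x,w)$ is the mean of a finite-cost pair with datum $\bx$ if and only if
\[
x''+Ax=Bw,\qquad(x(0),x'(0))=\bx,\qquad x\in L^2(\R_+;\V),\qquad w\in L^2(\R_+;\R^m).
\]
\end{lem}
\begin{proof}
We use the Wiener chaos form of the equation, as in \cite{LR}. Every $F\in\LL(\mathbb K)$ has an expansion
\[
F(t)=F_0(t)+\sum_{n\ge1}\int_{0<s_1<\dots<s_n<t}F_n(s_1,s_2-s_1,\dots,t-s_n)\dd W(s_1)\cdots\dd W(s_n),
\]
and $F\mapsto(F_n)$ is unitary onto $\bigoplus_{n\ge0}L^2(\R_+^{n+1};\mathbb K)$. Let $F^{[r]}$ be the process whose $n$-th kernel is $F_{n+1}(r,\cdot)$. Then $F\mapsto(F_0,(F^{[r]})_{r>0})$ is unitary from $\LL(\mathbb K)$ onto $L^2(\R_+;\mathbb K)\oplus L^2(\R_+;\LL(\mathbb K))$.

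In terms of kernels, \eqref{mild} says that $(X_0,u_0)$ solves the noise-free equation with datum $\bx$ and that
\[
X_n(\tau,t)=\gamma S(t)X_{n-1}(\tau)+\int_0^tS(t-s)Bu_n(\tau,s)\dd s,\qquad n\ge1,\quad\tau\in\R_+^n .
\]
These equations for $n\ge1$ hold if and only if $(\gamma X_0(r),X^{[r]},u^{[r]})\in\mathcal S$ for almost every $r$. For a finite-cost pair this triple belongs to $L^2(\R_+;\mathcal S)$. Since $\gamma\ne0$, we get $X_0\in L^2(\R_+;\V)$. Conversely, given $(x,w)$, put $(X_0,u_0)=(x,w)$ and define $(X^{[r]},u^{[r]})$ by applying the right inverse to $\gamma x(r)$.
\end{proof}

The next lemma produces trajectories that start from rest and use all actuators.

\begin{lem}\label{rest}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $V(0,A^{-1}b_i)<\infty$ for $i=1,\dots,m$;
\item[(b)] $m=1$ and $V(\bx)<\infty$ for some $\bx\ne0$.
\end{itemize}
Then there are finite-cost pairs $(X^i,u^i)$, $i=1,\dots,m$, with zero datum, such that the matrix $\mathsf W(s)$ with rows $\widehat{\E u^i}(s)$ is invertible for all $s>0$ outside a discrete set.
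\end{lem}
\begin{proof}
\textbf{Step 1.} We find $\xi\ge0$, with $\xi^2$ not an eigenvalue, such that $f_i=(A-\xi^2)^{-1}b_i\in\V$ for all $i$. In case (a) take $\xi=0$.

In case (b), Lemma~\ref{means} shows that $\V\ne\{0\}$. Take $0\ne v\in\V$, and let $(x,w)$ be the mean of a finite-cost pair with datum $(0,v)$. Since $x(0)=0$, the odd extensions solve $x''+Ax=b_1w$ on $\R$. The sine transforms $x^\sharp\in L^2(\R_+;\V)$ and $w^\sharp$ therefore satisfy
\[
(z_j-\xi^2)\langle x^\sharp(\xi),e_j\rangle=w^\sharp(\xi)\langle b_1,e_j\rangle\qquad\text{for all $j$ and almost every }\xi .
\]
As $x^\sharp\ne0$, we can choose such a $\xi$ with $0\ne x^\sharp(\xi)\in\V$ and $\xi^2$ not an eigenvalue. Then $w^\sharp(\xi)\ne0$ and $f_1=x^\sharp(\xi)/w^\sharp(\xi)\in\V$.

\smallskip\noindent
\textbf{Step 2.} Let $(x^i,w^i)$ be the mean of a finite-cost pair with datum $(0,f_i)$, so that $(s^2+A)\hat x^i=f_i+B\hat w^i$. With $\mathbf e_i$ the $i$-th unit vector of $\R^m$, define
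\[
\hat y^i(s)=\frac{f_i-(s^2+\xi^2)\hat x^i(s)}{(1+s)^2},\qquad
\hat g^i(s)=\frac{\mathbf e_i-(s^2+\xi^2)\hat w^i(s)}{(1+s)^2}.
\]
These functions lie in the Hardy space $H^2$ of the right half-plane. They are thus Laplace transforms of real functions $y^i\in L^2(\R_+;\V)$ and $g^i\in L^2(\R_+;\R^m)$. From $(s^2+A)f_i=(s^2+\xi^2)f_i+b_i$ we get $(s^2+A)\hat y^i=B\hat g^i$. By Lemma~\ref{means}, $(y^i,g^i)$ is the mean of a finite-cost pair with zero datum.

Finally $|\hat w^i(s)|\le C(\re s)^{-1/2}$. Hence $(1+s)^2\mathsf W(s)$ tends to the identity as $s$ approaches $\mathrm i\xi$ horizontally, and the analytic function $\det\mathsf W$ is not identically zero.
\end{proof}

\begin{remark}[No noise]
For $\gamma=0$ and $f=(s^2+A)^{-1}Bc$, $s>0$, the pair $(e^{-st}f,e^{-st}c)$ has finite cost. Under Assumption~\ref{H} the data $(f,-sf)$ span a dense subspace, as one sees by taking residues at $s=\pm\mathrm i\lambda_j$. So the obstruction in Theorem~\ref{main1}(ii) is caused by the noise, also when $\gamma_c=0$.
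\end{remark}

\section{Finite cost below the critical intensity}\label{below}

In this section $m=1$, $b=b_1$, Assumption~\ref{H} holds and $|\gamma|<\gamma_c$. Replacing $X(t)$ by $X(\kappa t)$ changes $(A,\gamma^2,\DD)$ into $(\kappa^2A,\kappa^3\gamma^2,\kappa^{-3}\DD)$ and preserves finiteness of the cost. We may therefore assume
\begin{equation}\label{normal}
\gamma^2<1,\qquad\DD<\frac2{3\pi}.
\end{equation}
As in backstepping \cite{CL,KS}, we obtain the controlled state as the image of a stable target system.

\subsection{The Airy string}
The target system is
\begin{equation}\label{airy}
\dd Y_t=(Y_{rr}-rY)\dd t+\gamma Y\dd W\quad\text{for }r>0,\qquad Y_r(t,0)=Y_t(t,0).
\end{equation}
Let $\mathbb W=\{y\in H^1(\R_+):\sqrt r\,y\in L^2\}$, with squared norm $\int_0^\infty(y'^2+ry^2)\dd r$. On $\mathbb W\times L^2(\R_+)$ consider $\mathcal G(y,v)=(v,y''-ry)$ with domain
\[
\{(y,v)\in\mathbb W\times\mathbb W:\ y''-ry\in L^2,\ y'(0)=v(0)\}.
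\]
We have $\langle\mathcal G(y,v),(y,v)\rangle=-v(0)^2$, and $1-\mathcal G$ is onto by the Lax--Milgram lemma. So $\mathcal G$ generates a contraction semigroup, and \eqref{airy} has a unique mild solution.

\begin{proposition}[Stability bound]\label{stab}
Let $\gamma^2<1$. The solution of \eqref{airy} with datum $(y_0,y_1)\in\mathbb W\times L^2$ satisfies
\[
(1-\gamma^2)\,\E\int_0^\infty\|Y(t)\|^2\dd t\le L_0:=\int_0^\infty\big((y_1-y_0')^2+ry_0^2\big)\dd r .
\]
\end{proposition}
\begin{proof}
First let $y$ solve the noise-free equation with datum in the domain of $\mathcal G$. Integration by parts gives
\begin{align*}
\frac{\rm d}{{\rm d}t}\int_0^\infty(y_t^2+y_r^2+ry^2)\dd r&=-2y_t(t,0)^2,\\
\frac{\rm d}{{\rm d}t}\int_0^\infty2y_ty_r\dd r&=\|y\|^2-y_r(t,0)^2-y_t(t,0)^2 .
\end{align*}
There are no terms at infinity, because $y_t^2+y_r^2+ry^2$ is integrable. Subtracting and using the boundary condition, we find
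\[
\frac{\rm d}{{\rm d}t}\int_0^\infty\big((y_t-y_r)^2+ry^2\big)\dd r=-\|y\|^2 .
\]
Hence $\int_0^\infty\|y\|^2\dd t\le L_0$, and by density this holds for all data. For a datum $(0,v)$ the bound is $\|v\|^2$. The It\^o isometry in the mild form of \eqref{airy} now yields, for every $T$,
\[
\E\int_0^T\|Y\|^2\dd t\le L_0+\gamma^2\,\E\int_0^T\|Y\|^2\dd t .\qedhere
\]
\end{proof}

\subsection{Transfer to the wave equation}
The density enters only through the following result, which is proved in Appendix~\ref{app}.

\begin{proposition}\label{entire}
Let $\DD<2/(3\pi)$. There is an entire function $\Psi\not\equiv0$, real on $\R$ and vanishing at every $z_j$, such that
\begin{equation}\label{growth}
|\Psi(z)|\le C(1+|z|)^{-4}\exp\big(\tfrac23\im z^{3/2}\big),\qquad0\le\arg z\le\pi .
\end{equation}
\end{proposition}

We use the following standard facts about the Airy function \cite{Ol}. It solves $\Ai''(x)=x\Ai(x)$, its Fourier transform has modulus one, and it decays rapidly as $x\to+\infty$, together with its derivatives. On $\R$ its derivatives of order at most two are $O(1+|x|)$. Moreover, with $\omega=e^{2\pi\mathrm i/3}$,
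\begin{equation}\label{airyfacts}
\Ai(x)=-2\re[\omega\Ai(\omega x)]\quad(x\in\R),\qquad
|\Ai(\zeta)|\le Ce^{-\frac23\re\zeta^{3/2}}\quad(|\arg\zeta|\le\tfrac{2\pi}3).
\end{equation}
Put $k_z(r)=\Ai(r-z)$.

\begin{lem}\label{kernels}
There are $p\in L^2(\R_+)$ and $\phi_j\in\mathbb W$ with $\sup_j\|\phi_j\|_{L^2}<\infty$ such that
\[
\phi_j''-r\phi_j=p-z_j\phi_j,\qquad\phi_j(0)=\phi_j'(0)=0,\qquad\int_0^\infty\phi_jk_z\dd r=\frac{\Psi(z)}{z_j-z}\quad(z\in\R).
\]
\end{lem}
\begin{proof}
The convolution $\mathcal Af(r)=\int_\R f(z)\Ai(r-z)\dd z$ is unitary on $L^2(\R)$. Put $p=\mathcal A\Psi$ and $\phi_j=\mathcal A[\Psi/(z_j-\cdot)]$.

Let $f$ be a real entire function satisfying \eqref{growth}, and let $r\le0$. For $\im z\ge0$ we have $\omega(r-z)=e^{-\mathrm i\pi/3}(z-r)$, so
\[
|\Ai(\omega(r-z))|\le Ce^{-\frac23\im(z-r)^{3/2}}\le Ce^{-\frac23\im z^{3/2}} .
\]
The last inequality holds because $\im\sqrt{z+t}\ge0$ for $t\ge0$. Closing the contour in the upper half-plane gives $\int_\R f(z)\Ai(\omega(r-z))\dd z=0$. By \eqref{airyfacts}, $\mathcal Af(r)=0$.

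Thus $p$ and all $\phi_j$ vanish for $r\le0$. Differentiation under the integral shows that $\phi_j\in C^2(\R)$ and gives the differential equation. In particular $\phi_j(0)=\phi_j'(0)=0$. Testing the equation with $\chi^2\phi_j$, for cutoffs $\chi\uparrow1$, shows that $\phi_j\in\mathbb W$. The last identity is the inversion formula for $\mathcal A$.

Cauchy's estimate on discs of radius $(1+|z|)^{-1/2}$ shows that $\Psi'$ is bounded on $[-1,\infty)$. Hence $|\Psi(z)/(z_j-z)|\le C$ for real $z$ with $|z-z_j|\le1$. Elsewhere this quotient is at most $|\Psi(z)|$. The uniform bound follows by unitarity.
\end{proof}

\begin{thm}[Final result of this section]\label{suff}
Let $m=1$, let Assumption~\ref{H} hold and let $|\gamma|<\gamma_c$. Then $b$ is adequate.
\end{thm}
\begin{proof}
Assume \eqref{normal}. By Lemma~\ref{kernels}, the operator
\[
\mathcal Ty=\sum_j\langle b,e_j\rangle\langle y,\phi_j\rangle e_j
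\]
is bounded from $L^2(\R_+)$ to $H$.

\smallskip\noindent
\textbf{Step 1. Trajectories.} For $(y,v)$ in the domain of $\mathcal G$, two integrations by parts give
\[
\langle y''-ry,\phi_j\rangle=\langle y,p\rangle-z_j\langle y,\phi_j\rangle .
\]
If $Y$ solves \eqref{airy}, the process $\eta_j=\langle Y,\phi_j\rangle$ therefore satisfies
\[
\dd\eta_j'=\big(-z_j\eta_j+\langle Y,p\rangle\big)\dd t+\gamma\eta_j\dd W .
\]
So $X=\mathcal TY$ and $u=\langle Y,p\rangle$ solve \eqref{mild} with datum $(\mathcal Ty_0,\mathcal Ty_1)$. This pair has finite cost by Proposition~\ref{stab}.

\smallskip\noindent
\textbf{Step 2. Data.} The $j$-th coefficient of $\mathcal Tk_z$ is $\langle b,e_j\rangle\Psi(z)/(z_j-z)$, and all $z$-derivatives of $k_z$ lie in $\mathbb W$. If $\Psi$ vanishes to order $n\ge1$ at $z_i$, then $\mathcal T\partial_z^{n-1}k_z|_{z=z_i}$ is a nonzero multiple of $e_i$, by Assumption~\ref{H}. If $\Psi$ vanishes to order $n\ge0$ at $0$, then $\mathcal T\partial_z^nk_z|_{z=0}$ is a nonzero multiple of $A^{-1}b$. Hence $\mathcal T\mathbb W$ contains all the required data.
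\end{proof}

\begin{remark}[Affine noise]
Suppose the noise is $(\sigma+\gamma X)\dd W$, as in \cite{Ch}, with $\sigma$ a fixed finite combination of eigenfunctions. Write $\sigma=\mathcal T\sigma_0$ and use the noise $(\sigma_0+\gamma Y)\dd W$ in \eqref{airy}. The proof of Proposition~\ref{stab} gives $\E\int_0^T\|Y\|^2\le L_0+\E\int_0^T\|\sigma_0+\gamma Y\|^2$. Under the hypotheses of Theorem~\ref{suff} and for the same data, the optimal cost on $[0,T]$ is therefore $O(1+T)$.
\end{remark}

\section{Infinite cost above the critical intensity}\label{above}

In this section Assumption~\ref{H} holds, and $(X^i,u^i)$ are pairs as in the conclusion of Lemma~\ref{rest}. Let $E_M$ be the complex span of $e_1,\dots,e_M$. All constants are independent of $M$.

\subsection{Second moments of finite-cost pairs}
For $\phi\in E_M$ and $c\in\C^m$ define $\C^m$-valued processes, linear in $\phi$ and $c$, by
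\[
\bX\phi=(\langle\phi,X^i\rangle)_i,\qquad\bX'\phi=(\langle\phi,X_t^i\rangle)_i,\qquad\bU c=(c\cdot u^i)_i .
\]
Then $\bX\phi,\bU c\in\LL:=\LL(\C^m)$, and
\begin{equation}\label{modal}
\dd(\bX\phi)=\bX'\phi\dd t,\qquad\dd(\bX'\phi)=(-\bX A\phi+\bU B^*\phi)\dd t+\gamma\bX\phi\dd W .
\end{equation}
The difference $\zeta=\bX'\phi-\bX\phi$ solves $\dd\zeta=(-\zeta+F_1)\dd t+F_2\dd W$ with $F_1,F_2\in\LL$. Hence $\bX'\phi\in\LL$ as well.

The Laplace transform of $\E\bX\phi$ is $\mathsf W(s)B^*(s^2+A)^{-1}\phi$. If $\bX\phi=0$, the rational function $B^*(s^2+A)^{-1}\phi$ vanishes identically, and Assumption~\ref{H} gives $\phi=0$. So
\[
(\phi,\psi)_*=\langle\bX\phi,\bX\psi\rangle_\LL
\]
is an inner product on $E_M$. Norms, symmetry and orthogonality on $E_M$ will refer to it, while $B^*$ keeps its original meaning. Fix $s>0$ with $\mathsf W(s)$ invertible. The Cauchy--Schwarz inequality gives
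\begin{equation}\label{K}
|K\phi|\le C|\phi|_*,\qquad K:=B^*(s^2+A)^{-1}.
\end{equation}
Define $Q,R:E_M\to E_M$ and $P:\C^m\to E_M$ by
\[
(Q\phi,\psi)_*=\langle\bX'\phi,\bX'\psi\rangle_\LL,\qquad
(R\phi,\psi)_*=\langle\bX'\phi,\bX\psi\rangle_\LL,\qquad
(Pc,\psi)_*=\langle\bU c,\bX\psi\rangle_\LL .
\]
Then $Q$ is self-adjoint and nonnegative, $\|P\|\le C$, and $|R\phi|_*^2\le(Q\phi,\phi)_*$.

\begin{proposition}[Commutator identity]\label{comm}
The operator $R$ is skew-adjoint, $A=Q+PB^*$ on $E_M$, and
\[
([Q,R]\phi,\phi)_*=\gamma^2|\phi|_*^2\qquad\text{whenever }B^*\phi=0 .
\]
\end{proposition}
\begin{proof}
Apply It\^o's formula to the products $\bX\phi\cdot\overline{\bX\psi}$, $\bX'\phi\cdot\overline{\bX\psi}$ and $|\bX'\phi|^2$. They vanish at $t=0$, and their expectations tend to zero along a sequence of times tending to infinity. By \eqref{modal},
\begin{align*}
0&=\langle\bX'\phi,\bX\psi\rangle_\LL+\langle\bX\phi,\bX'\psi\rangle_\LL,\\
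0&=\langle\bX'\phi,\bX'\psi\rangle_\LL-\langle\bX A\phi-\bU B^*\phi,\bX\psi\rangle_\LL,\\
0&=\gamma^2\|\bX\phi\|_\LL^2-2\re\langle\bX'\phi,\bX A\phi-\bU B^*\phi\rangle_\LL .
\end{align*}
The first two lines give the first two assertions. If $B^*\phi=0$, then $A\phi=Q\phi$, and the third line becomes $\gamma^2|\phi|_*^2=2\re(R\phi,Q\phi)_*=([Q,R]\phi,\phi)_*$.
\end{proof}

\begin{remark}
The operators $Q=-\partial_r^2+\gamma^2r$ and $R=-\partial_r$ on the half-line satisfy $[Q,R]=\gamma^2$ and $\|R\phi\|^2\le\langle Q\phi,\phi\rangle$ away from the boundary. This explains why \eqref{airy} is the extremal system.
\end{remark}

\subsection{Counting the eigenvalues of $Q$}
Let $\nu_1^2,\dots,\nu_M^2$ be the eigenvalues of $Q$, with $\nu_k\ge0$, and put $N_Q(I)=\#\{k:\nu_k\in I\}$. The next proof combines the positive commutator argument of Putnam and Kato \cite{Ka} with a dimension count in the manner of Landau \cite{La}.

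\begin{proposition}\label{count}
For $0<\varepsilon<1$ and $0\le\mu<\lambda$,
\[
N_Q([\mu,\lambda])\le\frac m{\gamma^2}\Big(\frac1{\pi(1-\varepsilon)}+\varepsilon\Big)\lambda(\lambda^2-\mu^2)+C_\varepsilon .
\]
\end{proposition}
\begin{proof}
\textbf{Step 1.} Put $\delta=\lambda^2-\mu^2$. Let $E$ be the spectral subspace of $Q$ for $[\mu^2,\lambda^2]$, and let $Q_E,R_E$ be the compressions of $Q,R$ to $E$. Then $\|R_E\|\le\lambda$. The self-adjoint operator $Z=[Q_E,R_E]$ is the compression of $[Q,R]$. Subtracting $(\lambda^2+\mu^2)/2$ from $Q_E$ shows that $\|Z\|\le\lambda\delta$.

By Proposition~\ref{comm}, the form of $Z-\gamma^2$ vanishes on a subspace of codimension at most $m$. So this operator has at most $m$ negative eigenvalues, and there is $\Xi:E\to\C^m$ with
\[
Z\ge\gamma^2-\Xi^*\Xi,\qquad\|\Xi\|_{\rm HS}^2\le m(\gamma^2+\lambda\delta).
\]
For $\phi\in E$ put $\phi(t)=e^{\mathrm itQ}\phi$. Then $\frac{\rm d}{{\rm d}t}(R_E\phi(t),\phi(t))_*=-\mathrm i(Z\phi(t),\phi(t))_*$. With $T=2\lambda/((1-\varepsilon)\gamma^2)$ we obtain
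\begin{equation}\label{obs}
\int_0^T|\Xi\phi(t)|^2\dd t\ge(\gamma^2T-2\lambda)|\phi|_*^2=\varepsilon\gamma^2T|\phi|_*^2 .
\end{equation}

\smallskip\noindent
\textbf{Step 2.} Define $\mathcal O:E\to L^2(0,T;\C^m)$ by $\mathcal O\phi=\Xi\phi(\cdot)$. Put $L=\lceil\varepsilon^{-2}\rceil$. Let $\Pi$ be the projection on the Fourier frequencies $2\pi k/T$ within distance $2\pi L/T$ of $[\mu^2,\lambda^2]$. Its rank is at most
\[
n_0=m\Big(\frac{T\delta}{2\pi}+2L+1\Big).
\]
For $w\in[\mu^2,\lambda^2]$, the omitted Fourier modes of $e^{\mathrm iwt}$ have total squared norm at most $2\pi^{-2}T\sum_{k\ge L}k^{-2}\le T/L$. Computing in an eigenbasis of $Q_E$, we get
\[
\|(1-\Pi)\mathcal O\|_{\rm HS}^2\le\frac TL\,m(\gamma^2+\lambda\delta).
\]
On the other hand, the kernel of $\Pi\mathcal O$ has dimension at least $\dim E-n_0$. By \eqref{obs}, the left side is at least $(\dim E-n_0)\varepsilon\gamma^2T$. Hence $\dim E\le n_0+\varepsilon m(1+\lambda\delta/\gamma^2)$, which is the assertion.
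\end{proof}

Since $\lambda^3-\mu^3\ge\frac32\mu(\lambda^2-\mu^2)$, for every $a_0>2m/(3\pi\gamma^2)$ there are $C$ and $\eta\in(0,\frac14)$ such that
\begin{equation}\label{local}
N_Q(I)\le a_0\vv(I)+C\quad\text{if }|I|\le2\eta x_I,\qquad\qquad N_Q([0,\lambda])\le C(1+\lambda^3).
\end{equation}

\subsection{Comparison of the spectra of $A$ and $Q$}
The perturbation $PB^*$ need not be self-adjoint, so the two spectra need not interlace. We compare them through a determinant.

\begin{thm}[Final result of this section]\label{nec}
Let Assumption~\ref{H} hold, together with condition (a) or (b) of Lemma~\ref{rest}. Then $\gamma^2\le m\gamma_c^2$.
\end{thm}
\begin{proof}
Fix $a>a_0>2m/(3\pi\gamma^2)$. We show that $\DD\le a$.

\smallskip\noindent
\textbf{Step 1. The determinant.} Proposition~\ref{comm} gives $(Q+s^2)(A+s^2)^{-1}=1-PK$ on $E_M$. Hence
\[
(Q+s^2)(A+s^2)^{-1}(A-z)=Q-z+(z+s^2)PK ,
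\]
and taking determinants,
\[
G_M(z):=\prod_{j=1}^M\frac{(\lambda_j^2-z)(\nu_j^2+s^2)}{(\nu_j^2-z)(\lambda_j^2+s^2)}
=\det\nolimits_{\C^m}\big(1+(z+s^2)K(Q-z)^{-1}P\big).
\]
Put $h(\lambda)=\log|G_M(\lambda^2)|$. By \eqref{K} and $\|P\|\le C$,
\begin{equation}\label{hupper}
h(\lambda)\le m\log\Big(1+\frac{C(1+|\lambda|^2)}{\min_k|\lambda^2-\nu_k^2|}\Big),\qquad h(\mathrm is)=0 .
\end{equation}
By \eqref{local}, the points of $[n,n+1]$ within distance $t<1$ of some $\nu_k$ form a set of measure at most $C(1+n)^3t$. Also $|x^2-\nu_k^2|\ge(x-\nu_k)^2$ for $x\ge0$. It follows that $\int_n^{n+1}h^+\dd x\le C\log(2+n)$.

The function $h$ is even, and up to a constant it is a finite sum of terms $\pm\log|\lambda-y|$ with $y$ real. Poisson's formula therefore applies to it. At the point $\mathrm is$ it yields
\begin{equation}\label{logint}
\int_\R\frac{h^-(x)}{1+x^2}\dd x\le C .
\end{equation}

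\smallskip\noindent
\textbf{Step 2. One dense interval.} We claim that there are $C_1,C_2$ such that, for every $a$-dense interval $I$ with
\begin{equation}\label{range}
x_I\ge2,\qquad C_1x_I^{-2}\log x_I\le|I|\le\eta x_I,
\end{equation}
and every $M$ large enough to include all $\lambda_j\in I$,
\begin{equation}\label{jensen}
|I|^2\le C_2\int_{2I}\frac{h^-(x)}{1+x^2}\dd x .
\end{equation}
We use Jensen's formula for ellipses, as in \cite{Ko}. Choose $\kappa\in(1,\sqrt2)$ with $a_0\kappa^6<a$, and define $\rho>0$ by $\cosh\rho=\kappa$. For $t\in[1,\kappa]$ and $l=t|I|/2$ put
\[
\mathcal M_{\varrho}f=\frac1{2\pi}\int_0^{2\pi}f\big(x_I+l\cosh(\varrho+\mathrm i\theta)\big)\dd\theta,\qquad\varrho\ge0 .
\]
For real $y$, Jensen's formula in the variable $e^{\varrho+\mathrm i\theta}$ gives
\[
\mathcal M_\varrho\log|\cdot-y|=\log(l/2)+\max(\varrho,\varrho_y),\qquad\text{where }\varrho_y\ge0,\quad\cosh\varrho_y=\max(1,|y-x_I|/l).
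\]
Sum this over the zeros and poles. Since $\vv(\kappa^2I)\le\kappa^6\vv(I)$, estimate \eqref{local} gives
\[
\mathcal M_\rho h-\mathcal M_0h\ge\rho\big(N(I)-N_Q(\kappa^2I)\big)\ge c\,x_I^2|I|-C .
\]
We have $|\lambda^2-\nu_k^2|\ge|\lambda|\,|\im\lambda|$. Taking $C_1\ge1$, we get $\mathcal M_\rho h\le C\log x_I$ from \eqref{hupper} and \eqref{range}, with $C$ independent of $C_1$. For $C_1$ large we conclude that $\mathcal M_0h^-\ge\frac c2x_I^2|I|$.

The mean $\mathcal M_0$ is taken with respect to the arcsine law on $tI$. The average of these laws over $t\in[1,\kappa]$ is supported in $2I$ and has density at most $C/|I|$. This proves \eqref{jensen}.

\smallskip\noindent
\textbf{Step 3. Families of intervals.} By \eqref{logint} and \eqref{jensen}, the $a$-dense intervals satisfying \eqref{range} have length at most some $C_3$. Any longer $a$-dense interval contains, by repeated bisection, an $a$-dense interval with length in $(C_3,2C_3]$. Far from the origin such an interval satisfies \eqref{range}, a contradiction. So there is $x_*\ge2$ such that all $a$-dense intervals in $[x_*,\infty)$ satisfy $|I|\le C_3\le\eta x_I$.

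Take a finite disjoint family of $a$-dense intervals satisfying \eqref{range}, and $M$ large enough for all of them. Choose greedily, by decreasing length, a subfamily whose doubles are disjoint. Each interval of the family lies in $6I'$ for a chosen interval $I'$ that is at least as long. Thus
\[
\sum_I|I|^2\le6\sum_{I'}|I'|^2\le C
\]
by \eqref{jensen} and \eqref{logint}. Lemma~\ref{reduce} gives $\DD\le a$.
\end{proof}

\section{Proofs of the main results}\label{values}

\subsection{The threshold}
\begin{proof}[Proof of Theorem~\ref{main1}]
Part (i) follows from Theorem~\ref{suff}. Part (ii) is Theorem~\ref{nec} in case (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
Let $(b_i)$ be adequate. Suppose a unit eigenfunction $e$ of frequency $\lambda$ were orthogonal to all $b_i$. The datum $(0,e)$ would give $\E\langle X(t),e\rangle=\lambda^{-1}\sin\lambda t$ for every control, and hence infinite cost. So Assumption~\ref{H} holds, and all multiplicities are at most $m$. Theorem~\ref{nec} in case (a) gives $\gamma^2\le m\gamma_c^2$.

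For the other direction, let $H_i$ be the closed span of the $e_j$ with $j\equiv i\pmod m$, and put $b_i=\sum_{j\equiv i}2^{-j}e_j$. The spectrum of $A$ on $H_i$ is simple, and the problem splits into $m$ problems with one actuator each. The counting function $N_i$ of the $i$-th problem satisfies $N(I)\ge m(N_i(I)-1)$.

Let $ma>a'>\DD$. An interval that is $a$-dense for $N_i$, lies far from the origin and has $|I|\ge x_I^{-2}\log x_I$ is then $a'$-dense for $N$. By Lemma~\ref{reduce}, the density of the $i$-th problem is at most $\DD/m$. Theorem~\ref{suff} applies on each $H_i$.
\end{proof}

The threshold cannot be seen at any fixed modal resolution. Let $V_{T,M}(\bx)$ be the optimal cost when the integral in \eqref{cost} is restricted to $[0,T]$ and $X$ is replaced by its projection on the first $M$ modes.

\begin{cor}[Modal discretization]
Let $m=1$ and let Assumption~\ref{H} hold. For all $\gamma\neq0$, $M$ and $\bx$ we have $\sup_TV_{T,M}(\bx)<\infty$. Moreover $V_{T,M}(\bx)\uparrow V(\bx)$ as $T,M\to\infty$. In particular, if $|\gamma|>\gamma_c$, the discrete values diverge for every $\bx\ne0$.
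\end{cor}
\begin{proof}
A finite spectrum has $\DD=0$, so the first claim follows from Theorem~\ref{suff}. The values increase with $T$ and $M$ and do not exceed $V(\bx)$. Suppose they are bounded by $\Lambda$. The optimal controls, extended by zero, then have a weak limit point $u$ in $\LL(\R)$. Each truncated cost is convex and continuous in the control, so it is at most $\Lambda$ at $u$. Monotone convergence gives $V(\bx)\le\Lambda$.
\end{proof}

\subsection{The density of Dirichlet spectra}
We use Weyl's law with Courant's remainder \cite[Ch.~VI]{CH}:
\[
N((0,\lambda])=w_d|D|\lambda^d+O(\lambda^{d-1}\log\lambda),\qquad w_d>0,\quad w_3=\frac1{6\pi^2}.
\]

\begin{proof}[Proof of Theorem~\ref{main3}]
\textbf{Step 1. Parts (i) and (ii).} If $a<\lim_{\lambda\to\infty}N((0,\lambda])/\lambda^3$, the intervals $(0,\lambda]$ are eventually $a$-dense, so $\Sigma(a)=\infty$. Thus $\DD=\infty$ for $d\ge4$, and $\DD\ge w_3|D|$ for $d=3$. The latter is (ii).

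Let $d\le2$ and $a>0$. An $a$-dense interval with large right endpoint $\lambda$ satisfies
\[
a\lambda^2|I|\le N(I)\le C\lambda|I|+C\lambda\log\lambda ,
\]
so $|I|\le C\lambda^{-1}\log\lambda$. Disjoint $a$-dense intervals starting in $[R,2R)$ contain $O(R^2)$ eigenfrequencies altogether. Their total length is therefore $O(1)$, and their squared lengths sum to $O(R^{-1}\log R)$. This is summable over dyadic $R$, and Lemma~\ref{reduce} gives $\DD=0$.

\smallskip\noindent
\textbf{Step 2. A mean-square estimate for boxes.} The eigenvalues of the box with sides $L_i$ are $Q_\tau(n)=\sum_{i=1}^3\tau_in_i^2$, where $n_i\ge1$ and $\tau_i=\pi^2/L_i^2$. They are simple if the $\tau_i$ are rationally independent, which holds on a residual set of full measure.

We average over $\tau$, following an idea used by Sarnak \cite{Sa} for pair correlations. Restrict $\tau$ to a cube $[\kappa^{-1},\kappa]^3$. Choose $\chi\in C_c^\infty(\R;[0,1])$ equal to $1$ on $[-3\sqrt\kappa,3\sqrt\kappa]$. For $R\ge2$, weight counting measure on $\mathbb Z^3$ and Lebesgue measure on $\R^3$ by $\frac18\prod_i\chi(n_i/R)$. Let $\mu_R$ and $\mu_R^0$ be their images under $Q_\tau$. Then $\mu_R$ dominates the eigenvalue counting measure on $[0,9R^2]$, and $\mu_R^0\le\frac32w_3|D|\sqrt z\dd z$.

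The Fourier transforms of these measures are $\frac18\prod_i\vartheta(\tau_it)$ and $\frac18\prod_i\vartheta_0(\tau_it)$, where
\[
\vartheta(t)=\sum_{n\in\mathbb Z}\chi(n/R)e^{\mathrm itn^2},\qquad\vartheta_0(t)=\int_\R\chi(y/R)e^{\mathrm ity^2}\dd y .
\]
Let $|t|\le c/R$ with $c$ small. Poisson summation and two integrations by parts give $|\vartheta(\tau_it)-\vartheta_0(\tau_it)|\le C/R$. The two products then differ by $O(R)$.

Let $|t|\ge c/R$. Van der Corput's lemma gives $|\vartheta_0(\tau_it)|^2\le CR$. With a smooth majorant of the interval $[\kappa^{-1},\kappa]$ we also get
\[
\int_{1/\kappa}^\kappa|\vartheta(\tau_it)|^2\dd\tau_i\le C\sum_{|n|,|n'|\le CR}\Big(1+\frac{|n^2-n'^2|}R\Big)^{-2}\le CR+C\sum_{k,l\ge1}\Big(1+\frac{kl}R\Big)^{-2}\le CR\log R .
\]
So for every $t$ the difference of the two Fourier transforms has mean square $O(R^3\log^3R)$ in $\tau$.

Let $\varphi_\delta$ be a standard nonnegative mollifier supported in $[-\delta,\delta]$. By Plancherel's theorem, the mean of $\delta\|\varphi_\delta*(\mu_R-\mu_R^0)\|_{L^2}^2$ is $O(R^3\log^3R)$. Summing over dyadic $R$ and $\delta$, we obtain for almost every $\tau$
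\begin{equation}\label{variance}
\sum_{R\ge2}\ \sum_{R^{-2}\le\delta\le R^2}\frac{\delta}{R^4}\,\|\varphi_\delta*(\mu_R-\mu_R^0)\|_{L^2}^2<\infty .
\end{equation}

\smallskip\noindent
\textbf{Step 3. Part (iii).} Fix $\tau$ satisfying \eqref{variance}, and let $a>w_3|D|$. Consider disjoint $a$-dense intervals $I$ far from the origin with $|I|\ge x_I^{-2}\log x_I$. Group them by dyadic numbers $R$ and $h$: the left endpoint lies in $[R,2R)$, and the interval $\tilde I=\{\lambda^2:\lambda\in I\}$ has length in $[h,2h)$. Weyl's law gives $I\subset[R,3R]$. Hence $R^{-1}\le h\le8R^2$, $|I|\le h/R$ and $\vv(I)\ge Rh$.

Put $\delta=\varepsilon h$, with a small dyadic $\varepsilon$ depending on $a$. For large $R$ this $\delta$ lies in the range of \eqref{variance}. Let $J$ be the $\delta$-neighborhood of $\tilde I$. Then
\[
\int_J\varphi_\delta*(\mu_R-\mu_R^0)\dd z\ge(a-w_3|D|)\vv(I)-CR\delta\ge cRh .
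\]
By the Cauchy--Schwarz inequality, the square of the integrand has integral at least $c'R^2h$ over $J$. Within one group the intervals $J$ have bounded overlap. The group thus contributes at most
\[
\frac{h^2}{R^2}\cdot\frac C{R^2h}\,\|\varphi_\delta*(\mu_R-\mu_R^0)\|_{L^2}^2
\]
to $\sum|I|^2$. By \eqref{variance} and Lemma~\ref{reduce}, $\DD\le a$. With (ii), and $\kappa$ running through the integers, this proves (iii).

\smallskip\noindent
\textbf{Step 4. Part (iv).} Let all $\tau_i$ be rational, and let $r(z)$ be the multiplicity of the eigenvalue $z$. The interval $[R^2,4R^2)$ contains at least $cR^3$ eigenvalues, which take $O(R^2)$ distinct values. By the Cauchy--Schwarz inequality, $\sum_zr(z)^2/z^2=\infty$.

If $\Sigma(a)$ were finite, \eqref{clusters} would give $|I|^2\ge c\sum_{\sqrt z\in I}r(z)^2/z^2$ for each cluster $I$, and the series would converge. So $\Sigma(a)=\infty$ for every $a$.

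For $n\in\mathbb N$, let $O_n$ be the set of $\tau$ that admit finitely many disjoint \emph{open} $n$-dense intervals with $\sum|I|^2>n$. This set is open. It contains every rational $\tau$: take disjoint $2n$-dense intervals of positive length with $\sum|I|^2>2n$, enlarge them slightly, and keep every second one. On the residual set $\bigcap_nO_n$ we have $\DD=\infty$.
\end{proof}

\section{Conclusion}
Away from the threshold, one number computed from the spectrum decides whether the ${\bf SLQ}_\infty$ problem with one actuator coupled to every mode has finite cost on a dense set or only at zero. The same number, together with the multiplicities, determines how many actuators are needed. The two sides of the threshold match because the Airy string realizes the commutator identity of Proposition~\ref{comm}.

We have not treated the case $\gamma^2=m\gamma_c^2$, noise coefficients that depend on space, or the exact threshold for $m\ge2$ actuators of prescribed shapes. For a smooth three-dimensional domain, deciding whether $\gamma_c^2=4\pi/|D|$ is now a question about clustering of its eigenvalues.

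\appendix
\section{Proof of Proposition~\ref{entire}}\label{app}

The construction is of Beurling--Malliavin type. The scale function in Step 2 plays the role of the system of intervals with tails in Nazarov's lemma \cite{MNH}.

\begin{proof}
Fix $a$ with $\DD<a<2/(3\pi)$, and let $q$ be as in \eqref{queue}. Let $\varepsilon>0$ be small. In Steps 1--3 the constants $C$ do not depend on $\varepsilon$.

\smallskip\noindent
\textbf{Step 1. Grouping the clusters.} By \eqref{clusters}, after discarding finitely many clusters we may assume that the others lie in $[10,\infty)$ and have length at most $\varepsilon$. Among their dilates $\varepsilon^{-1}I$ choose greedily, by decreasing length, a disjoint family $(J_k)_{k\ge1}$. Let $x_k$ be the centers and $L_k\le1$ the lengths. Then $\sum L_k^2<\infty$, and each remaining cluster $I$ can be assigned to one $k$ with $I\subset3J_k$ and $|I|\le\varepsilon L_k$.

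Let $q_k$ be the restriction of $q$ to the clusters assigned to $k$. By \eqref{queue} and \eqref{clusters},
\[
0\le q_k\le C\varepsilon x_k^2L_k,\qquad\dd q_k\ge-Cx_k^2\dd x .
\]
Choose $\bar q_k\in C_c^\infty(J_k)$ with the same moments of orders $0$ and $1$ as $q_k$, and with $|\bar q_k|+L_k|\bar q_k'|\le C\varepsilon x_k^2L_k$. Put $f_k=q_k-\bar q_k$. Extend the family by $f_{-k}(x)=-f_k(-x)$ and $J_{-k}=-J_k$. For $\im\lambda>0$ define
\[
F_1(\lambda)=\sum_{k\ne0}\int_\R\frac{f_k(y)}{\lambda-y}\dd y .
\]
Because of the vanishing moments, the $k$-th term is $O(\varepsilon x_k^2L_k^4|\lambda-x_k|^{-3})$ when $|\lambda-x_k|\ge3L_k$. In particular the series converges.

The real part of the $k$-th term is the Poisson integral of
\[
g_k(x)=\int_0^\infty\frac{f_k(x-t)-f_k(x+t)}t\dd t .
\]
For $|x-x_k|\le3L_k$ the numerator is at most $Cx_k^2\min(t,\varepsilon L_k)$, and it vanishes for $t>5L_k$. Together with the decay estimate, this gives almost everywhere
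\begin{equation}\label{gk}
g_k(x)\le C\sqrt\varepsilon\,x_k^2L_k\,t_k(x)^3,\qquad t_k(x):=\frac{L_k}{L_k+|x-x_k|}.
\end{equation}

\smallskip\noindent
\textbf{Step 2. A scale function.} Put $x_0=0$, $L_0=1$ and $\ell(x)=\sup_kL_kt_k(x)^{3/2}$. The function $\ell$ is even, positive, at most $1$ and $\frac32$-Lipschitz. It is integrable because $\sum L_k^2<\infty$. We claim that
\begin{equation}\label{ell}
\sum_{k\ne0}L_kt_k(x)^3\le12\,\ell(x),\qquad\ell(y)\le3\ell(x)+2\ell(x)^{2/5}|x-y|^{3/5}.
\end{equation}
For $y\in J_k$ we have $|x-y|\le L_k/t_k(x)\le\ell(x)t_k(x)^{-5/2}$. Hence
\[
t_k(x)^3\le\min\{1,(\ell(x)/|x-y|)^{6/5}\}.
\]
Integration over the disjoint intervals $J_k$ gives the first inequality.

For the second, fix $k$. If $|x-y|\le L_k+|y-x_k|$, then $t_k(y)\le2t_k(x)$. Otherwise $\ell(x)\ge L_k^{5/2}(2|x-y|)^{-3/2}$, so $L_k\le2\ell(x)^{2/5}|x-y|^{3/5}$. In both cases $L_kt_k(y)^{3/2}$ is bounded as claimed.

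Since $x_k^2\le2x^2+2(x-x_k)^2$, estimates \eqref{gk} and \eqref{ell} give
\begin{equation}\label{sumg}
\sum_{k\neq0}g_k^+(x)\le C\sqrt\varepsilon\,x^2\ell(x)+C_\varepsilon .
\end{equation}

\smallskip\noindent
\textbf{Step 3. The multiplier.} Fix an even smooth $\chi\ge0$, supported in $[-\frac14,\frac14]$ and equal to $1$ near $0$. Put $\ell_1(x)=\int_\R\chi\big((x-y)/\ell(y)\big)\dd y$. By the Lipschitz bound, $\ell_1$ is comparable to $\ell$. It is smooth and even, with $|\ell_1'|\le C$ and $|\ell_1''|\le C/\ell$.

Let $w(x)=x^2\ell_1(x)$. Let $G$ be the analytic function in the upper half-plane that is real on the imaginary axis and whose real part is the Poisson integral of $w$. It is smooth up to the real axis. By the Cauchy--Riemann equations,
\begin{equation}\label{conj}
-\frac{\rm d}{{\rm d}x}\im G(x)=\frac1\pi\,{\rm p.v.}\!\int_\R\frac{w(y)-w(x)}{(y-x)^2}\dd y\le Cx^2+C_\varepsilon .
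\end{equation}
To check the inequality, use Taylor's formula for $|y-x|\le\ell(x)/4$. On the rest of the line drop the term $-w(x)$. Then use $y^2\le2x^2+2(y-x)^2$, the second inequality in \eqref{ell}, and $\ell\in L^1$.

By \eqref{sumg} there is $C_0$, independent of $\varepsilon$, such that
\[
F(\lambda):=-\tfrac23\mathrm i\lambda^3+F_1(\lambda)-C_0\sqrt\varepsilon\,G(\lambda)\qquad\text{satisfies}\qquad\re F\le\tfrac23\im\lambda^3+C_\varepsilon .
\]
The boundary value of $-\pi^{-1}\im F$ is the odd, locally bounded function
\[
\Theta(x)=\frac2{3\pi}x^3+\sum_{k\neq0}f_k(x)+\frac{C_0\sqrt\varepsilon}\pi\im G(x).
\]
Write $N(x)=N((0,x])$. For large $x$ the function $\Theta-N$ is locally Lipschitz. By \eqref{queue}, \eqref{conj} and the disjointness of the $J_k$,
\[
(\Theta-N)'\ge\Big(\frac2\pi-3a-C\sqrt\varepsilon\Big)x^2-C_\varepsilon .
\]
Fix $\varepsilon$ so that the bracket is positive. Then $\Theta-N$ increases to infinity on some half-line $[x_*,\infty)$.

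\smallskip\noindent
\textbf{Step 4. Rounding the phase.} Define an odd, nondecreasing, integer-valued function $n$ by $n=N$ on $[0,x_*]$ and
\[
n(x)=N(x)+\big\lfloor(\Theta-N)(x)-(\Theta-N)(x_*)\big\rfloor,\qquad x>x_* .
\]
The difference $n-\Theta$ is bounded. Hence
\[
F_2(\lambda)=\int_\R(n-\Theta)(y)\Big(\frac1{\lambda-y}+\frac y{1+y^2}\Big)\dd y
\]
satisfies $|F_2(\lambda)|\le C\log(2+|\lambda|)+C\log^+(1/\im\lambda)$.

The function $\im(F+F_2)$ is bounded on bounded sets and has boundary value $-\pi n$ almost everywhere. On any bounded interval, subtract $\log(\lambda-y)$ for each unit jump $y$ of $n$. The imaginary part then has a constant boundary value in $\pi\mathbb Z$, and the reflection principle applies. Thus $\Phi=e^{F+F_2}$ extends to a real entire function whose zeros, with multiplicity, are the jumps of $n$. By construction $\Phi(-\bar\lambda)=\overline{\Phi(\lambda)}$, so $\Phi$ is even.

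Near the real axis, apply the sub-mean value inequality for $\log|\Phi|$ on discs of radius $(1+|\lambda|)^{-2}$. This removes the term $\log^+(1/\im\lambda)$ and gives
\[
|\Phi(\lambda)|\le C(1+|\lambda|)^Ce^{\frac23\im\lambda^3},\qquad\im\lambda\ge0 .
\]
Since $n-N$ is nondecreasing and unbounded, $\Phi$ has infinitely many pairs of real zeros in excess of the $\pm\lambda_j$. Divide out sufficiently many of these pairs, and write the quotient as $\Psi(\lambda^2)$.
\end{proof}

\end{document}
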